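# Exact Inference of Ambiguous Weighted Grammars from Structurally Complete Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample is *structurally complete* if its strings use every production of an unknown grammar. Such a sample and polynomially many queries identify a deterministic finite automaton. They do not identify a nondeterministic one, even if the teacher reports the total weight of each queried string. We show that this failure is confined to exceptional weights, in two models of weighted regular grammars. In the first, a production has a scalar weight for each length of string that it derives. In the second, it applies one fixed matrix to a vector attribute of sufficiently large dimension. For *every* regular grammar, however ambiguous, and every structurally complete sample, an arbitrarily small random perturbation of the weights makes the target exactly learnable in polynomial time, with high probability. No equivalence queries are used. For context-free grammars with generic weights that depend on the span, we show that any conjecture can be verified by querying polynomially many strings, and that polynomially many queries determine the target.

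## 1 Introduction

Grammar inference from a structurally complete sample is the task of identifying a grammar from examples that exercise all its productions, with the help of a teacher who answers questions about individual strings. Pao and Carr [18] and Parekh and Honavar [19] search the lattice of automata obtained by merging the states of the sample. These automata are in general nondeterministic and ambiguous. Parekh and Honavar have only an exponential bound on the number of queries. They ask for useful bounds, for an expected case analysis, and for extensions to tree grammars and attributed grammars.

The classical polynomial algorithms in this setting need a deterministic target [1, 4, 22]. Those for ambiguous weighted targets need *equivalence queries* [2, 3], which leave the search for errors to the teacher. We show that for almost all weights the learner can find the errors itself. We make no assumption about the structure of the grammar or the origin of the sample.

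Section 1.1 gives the definitions and section 1.2 the results. Section 2 treats regular grammars with scalar weights, section 3 attributed grammars, and section 4 context-free grammars. Section 5 discusses earlier work and what remains open. The proofs are in the Appendix.

### 1.1 Weighted Regular Grammars

A *regular grammar* $G$ has an alphabet $\Sigma$, a set $Q$ of $N$ nonterminals, a start symbol $q_0$, and productions of the forms $p\to aq$ and $p\to\lambda$, where $\lambda$ is the null string. We consider two kinds of weights.

* **Scalar weights.** Production $r$ has weight $x_{r,t}$ when the string derived from its left side has length $t$. This includes hidden Markov models of a fixed length whose parameters vary with the position. If all strings of $L(G)$ have the same length, each production occurs with just one $t$, so this is the usual model with one weight per production.
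* **Matrix weights.** Production $r$ has a $d\times d$ matrix $X_r$, the same at every occurrence. This is an attributed grammar with a $d$-dimensional attribute and linear semantic rules.

The weight of a derivation is the ordered product of the weights of its productions. The *value* $f(w)$ is the sum of the weights of all derivations of $w$. For scalar weights we put $d=1$. If all weights and matrix entries are positive, then $w\in L(G)$ exactly when $f(w)\neq0$.

A nonempty set $S^+\subseteq L(G)$ is *structurally complete* if each production occurs in some derivation of some string in $S^+$. Let $P$ be the set of prefixes of these strings, and let $\ell\ge1$ bound their lengths. For a set $U$ of strings, $\mathrm{Suff}(U)$ consists of $\lambda$ and all suffixes of strings in $U$.

### 1.2 The Inference Problem

The learner receives $\Sigma$ and $S^+$. It may pose *value queries* "$f(w)=\,?$", and it must output an exact representation of $f$.

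The weights are *$B$-perturbed* if each scalar weight or matrix entry is drawn independently and uniformly from its own set of $B$ rationals. An adversary fixes the grammar, the sample, its order and these sets beforehand. Each set may lie arbitrarily close to a prescribed value. The perturbation adds no production. Running times also depend polynomially on the bit length of the weights.

Our results are as follows.

1. With scalar weights, $f$ is learned exactly on all strings of length at most a given $n$, in polynomial time and with $O(n|\Sigma||P|N^2\ell)$ queries (Theorem 5).
2. With matrix weights and $d\ge N(\ell+1)$, $f$ is learned exactly on *all* strings, incrementally, in polynomial time and with $O(|\Sigma||P|N^2\ell)$ queries (Theorem 6).
3. For context-free grammars with generic weights attached to spans, value queries can replace equivalence queries (Theorem 7 and Corollary 8). Polynomially many of them determine the target (Theorem 9).
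4. Without perturbation, $2^{\Omega(N)}$ queries are necessary, even for unambiguous regular grammars (Claim 10).

In the first two results the failure probability is at most a polynomial divided by $B$. Logarithmically many random bits per weight therefore suffice. Neither algorithm needs to know $N$.

## 2 Inference given a Structurally Complete $S^+$

### 2.1 Tables of Values

For finite sets $U,W$ of strings, let $F(U,W)$ be the matrix whose $(u,w)$ block is $f(uw)$. We call $(U,W)$ a *table* if this matrix is square and nonsingular. The empty table is allowed. A table is *complete* for a set $V$ of columns if

$$f(uv)=F(u,W)\,F(U,W)^{-1}F(U,v)\qquad\text{for all }u\in\Sigma^*,\ v\in V. \tag{1}$$

The right side is zero for the empty table.

Complete tables yield an automaton for $f$. The difficulty is that (1) concerns every $u$, and a violating row may be long and rare. We prove that, for generic weights, it suffices to look at the rows in $P\cdot\mathrm{Suff}(U)$. Each of these splices a prefix of an example to a suffix of a row already found.

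### 2.2 Query-Aided Search for a Complete Table

**Table Extension** (given a table $(U,W)$ and columns $V$):

While some $u\in P\cdot\mathrm{Suff}(U)$ outside $U$ and some $v\in V$ outside $W$ make $(U\cup\{u\},W\cup\{v\})$ a table, add the first such pair in a fixed order.

**Algorithm** (scalar weights):

1. Set $V_0=\{\lambda\}$.
2. For $t=0,\dots,n$, extend the empty table with columns $V_t$. Call the result $(U_t,W_t)$ and set $V_{t+1}=\Sigma W_t$.
3. Return the vectors $h_t=F(\lambda,W_t)$ and, for $t\ge1$, the matrices $C_{t,a}=F(U_t,W_t)^{-1}F(U_t,aW_{t-1})$. They assign to $a_1\cdots a_t$ the value $h_tC_{t,a_1}C_{t-1,a_2}\cdots C_{1,a_t}$.

Correctness is proved in Appendix A.1 and A.2.

**Example**

Consider the grammar
$$S\to aA\mid aB\mid bB,\quad A\to aC,\quad B\to aD\mid bE,$$
$$C\to aZ,\quad D\to aZ\mid bZ,\quad E\to cZ,\quad Z\to\lambda.$$
Give $S\to bB$ weight 2, $C\to aZ$ weight 3, and the other productions weight 1. The set $\{aaa,aab,bbc\}$ is structurally complete, and $aaa$ has two derivations. Stage $t=1$ can proceed as follows.

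| Step | New row | New column | Determinant |
|---|---|---|---|
| 1 | $aa$ | $a$ | 4 |
| 2 | $bb$ | $c$ | 8 |
| 3 | $b\cdot a$ | $b$ | 12 |

No row in $P$ extends the table after step 2. The last row combines the prefix $b$ with a suffix of $aa$.

## 3 An Incremental Algorithm for Attributed Grammars

With matrix weights, a single table serves for all lengths. The examples may arrive one at a time and in any order.

**Algorithm** (matrix weights):

1. Start with the empty table and $P=\{\lambda\}$.
2. When an example arrives, add its prefixes to $P$. Extend the table with columns $V=\{\lambda\}\cup\Sigma W$, recomputing $V$ after each addition.
3. Set $C_a=F(U,W)^{-1}F(U,aW)$. Conjecture that $f(a_1\cdots a_t)$ is the block in column $\lambda$ of $F(\lambda,W)C_{a_1}\cdots C_{a_t}$.

No row or column is ever withdrawn, and the table grows at most $N$ times. Appendix A.2 shows that, with high probability, the conjecture is exact as soon as the examples are structurally complete.

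## 4 Inference of Context-Free Grammars

### 4.1 Leveled Grammars

A context-free grammar for strings of length $n$ is *leveled* if each nonterminal $A$ has a *span* $I_A$, an interval of positions, subject to three conditions:

* The start symbol spans $[1,n]$.
* If $|I_A|=1$, the productions of $A$ have the form $A\to a$.
* Otherwise they have the form $A\to BC$, where $I_A$ is $I_B$ followed by $I_C$.

Any grammar in Chomsky normal form becomes leveled when its nonterminals are indexed by spans.

Each production of the leveled grammar has a complex weight, and $f:\Sigma^n\to\mathbb C$ sums over parse trees. The weights are *generic* if they are algebraically independent over $\mathbb Q$. Real weights with any joint density are generic with probability one. In this section values and arithmetic are exact, and $S^+$ is structurally complete for the leveled grammar.

### 4.2 Testing a Conjecture

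A *field derivation* of $\mathbb C$ is an additive map $\delta:\mathbb C\to\mathbb C$ with $\delta(xy)=x\,\delta(y)+\delta(x)\,y$. A *tangent space* for $g:\Sigma^n\to\mathbb C$ is a linear space $\mathcal D$ of functions that contains $g$ and every $\delta\circ g$.

Suppose $g$ is given by a leveled grammar with weights $\theta_j$. By the chain rule, $g$ and its partial derivatives $\partial g/\partial\theta_j$ span a tangent space.

Write $s[I\leftarrow y]$ for the string $s$ with the letters in interval $I$ replaced by $y$. Define two spaces of functions on $\Sigma^I$:

$$\mathcal K_I=\mathrm{span}\{\,y\mapsto\phi(s[I\leftarrow y]) : \phi\in\mathcal D,\ s\in S^+\},$$
$$\mathcal P_I=\mathcal K_I+\sum_{I=I'I''}\mathcal K_{I'}\otimes\mathcal K_{I''}.$$

The sum is over the splits of $I$ into two nonempty intervals. If $|I|=1$, let $\mathcal P_I$ instead contain all functions.

Choose a set $Z_I$ of $\dim\mathcal P_I$ strings such that no nonzero member of $\mathcal P_I$ vanishes on all of $Z_I$. The *test set* is

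$$T=\{\,s[I\leftarrow y] : s\in S^+,\ I\text{ an interval},\ y\in Z_I\}.$$

Its size is polynomial in $n$, $|\Sigma|$, $|S^+|$ and $\dim\mathcal D$.

A generic target that agrees with $g$ on $T$ equals $g$ (Appendix A.3). The reason is that agreement at generic weights can be differentiated, and differentiation isolates each hidden nonterminal. Appendix A.4 combines this test with a majority vote over a version space.

## 5 Summary and Discussion

We have shown that, in the models above, a structurally complete sample can replace equivalence queries for almost all weights. To our knowledge no earlier result of this kind covers arbitrary ambiguous structure.

The closest result is Angluin's algorithm for deterministic automata [1]. Its extensions to tree automata [4] and simple deterministic grammars [22] also rely on determinism. Our tables and the passage from tables to automata come from the learning of multiplicity automata [2, 3]. Those algorithms allow arbitrary weights but need equivalence queries, as do their versions for trees and probabilistic grammars [5, 6, 15].

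Other work avoids equivalence queries under different assumptions. Huang et al. [9] realize generic hidden Markov models from probabilities of short strings. Their genericity is over full transition matrices, whereas our results hold for every pattern of absent productions. Liu and Moitra [13] learn low-rank distributions approximately from conditional samples. Klivans and Shpilka [10] evaluate the target polynomial at field elements, which need not represent strings.

Several of our tools are known. Growing a nonsingular submatrix is the idea of cross interpolation [17]. The relation between determinants and disjoint paths is due to Lindström [12], and is used in control theory by Poljak [20] and by Murota and Poljak [16]. The majority vote follows Hegedűs [7]. Makarov [14] compares grammars by random evaluation, as we do in Corollary 8. The new steps are the splicing argument of Lemmas 3 and 4 and the differentiation argument of Theorem 7.

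The results have limits. The teacher gives values, and Claim 10 shows that membership answers would not suffice. The learner recovers the function $f$, possibly with negative coefficients, and not the original productions. Theorem 9 gives no time bound.

We also leave open recursive grammars that reuse a single *scalar* weight for each production at every position. Lemma 2 fails there. For example, take
$$S\to aM\mid aA,\quad A\to aM,\quad M\to aZ\mid aB,\quad B\to aC,\quad C\to aZ,\quad Z\to\lambda.$$
Then $f(a^2)f(a^5)=f(a^3)f(a^4)$ for all such weights, although two disjoint paths link the rows $\{\lambda,aa\}$ to the columns $\{aa,aaa\}$. Settling this case, and lowering the dimension in Theorem 6, are the main directions for further work.

## References

[1] Angluin, D. A Note on the Number of Queries Needed to Identify Regular Languages. *Information and Control*, 51. 1981.

[2] Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., and Varricchio, S. Learning Functions Represented as Multiplicity Automata. *Journal of the ACM*, 47. 2000.

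[3] Bergadano, F. and Varricchio, S. Learning Behaviors of Automata from Multiplicity and Equivalence Queries. *SIAM Journal on Computing*, 25. 1996.

[4] Besombes, J. and Marion, J.-Y. Learning Tree Languages from Positive Examples and Membership Queries. *Theoretical Computer Science*, 382. 2007.

[5] Fisman, D., Nitay, D., and Ziv-Ukelson, M. Learning of Structurally Unambiguous Probabilistic Grammars. arXiv:2203.09441. 2022.

[6] Habrard, A. and Oncina, J. Learning Multiplicity Tree Automata. *ICGI*. 2006.

[7] Hegedűs, T. Generalized Teaching Dimensions and the Query Complexity of Learning. *COLT*. 1995.

[8] Heintz, J. Definability and Fast Quantifier Elimination in Algebraically Closed Fields. *Theoretical Computer Science*, 24. 1983.

[9] Huang, Q., Ge, R., Kakade, S., and Dahleh, M. Minimal Realization Problems for Hidden Markov Models. *IEEE Transactions on Signal Processing*, 64. 2016.

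[10] Klivans, A. and Shpilka, A. Learning Restricted Models of Arithmetic Circuits. *Theory of Computing*, 2. 2006.

[11] Lang, S. *Algebra*, revised third edition, chapter VIII. Springer. 2002.

[12] Lindström, B. On the Vector Representations of Induced Matroids. *Bulletin of the London Mathematical Society*, 5. 1973.

[13] Liu, A. and Moitra, A. Model Stealing for Any Low-Rank Language Model. *STOC*. 2025.

[14] Makarov, V. Cocke–Younger–Kasami–Schwartz–Zippel Algorithm and Relatives. arXiv:2212.03861. 2022.

[15] Marušić, I. and Worrell, J. Complexity of Equivalence and Learning for Multiplicity Tree Automata. *Journal of Machine Learning Research*, 16. 2015.

[16] Murota, K. and Poljak, S. Note on a Graph-Theoretic Criterion for Structural Output Controllability. *IEEE Transactions on Automatic Control*, 35. 1990.

[17] Oseledets, I. and Tyrtyshnikov, E. TT-Cross Approximation for Multidimensional Arrays. *Linear Algebra and its Applications*, 432. 2010.

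[18] Pao, T. and Carr, J. A Solution of the Syntactic Induction-Inference Problem for Regular Languages. *Computer Languages*, 3. 1978.

[19] Parekh, R. and Honavar, V. An Incremental Interactive Algorithm for Regular Grammar Inference. *ICGI*. 1996.

[20] Poljak, S. On the Generic Dimension of Controllable Subspaces. *IEEE Transactions on Automatic Control*, 35. 1990.

[21] Schwartz, J. Fast Probabilistic Algorithms for Verification of Polynomial Identities. *Journal of the ACM*, 27. 1980.

[22] Tajima, Y., Tomita, E., Wakatsuki, M., and Terada, M. Polynomial Time Learning of Simple Deterministic Languages via Queries and a Representative Sample. *Theoretical Computer Science*, 329. 2004.

## A Appendix

### A.1 Correctness of Table Extension

In this section all scalar weights and matrix entries are independent indeterminates. With scalar weights, all columns under consideration have a common length $t$.

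We unfold $G$ into an acyclic graph $\Gamma$ around the cut between a row and a column. For $q\in Q$ and $z\in\Sigma^*$ it has three kinds of vertices:

* $(q,z)^-$, meaning that $z$ remains to be read before the cut;
* $(q,z)^+$, meaning that $z$ has been read since the cut;
* a sink $\tau_z$.

We identify $(q,\lambda)^-$ with $(q,\lambda)^+$ and call these the *middle* vertices.

A production $p\to aq$ gives the edges $(p,az)^-\to(q,z)^-$ and $(p,z)^+\to(q,za)^+$. A production $p\to\lambda$ gives the edges $(p,z)^+\to\tau_z$. An edge leaving $(p,z)^\pm$ has *time* $\pm|z|$.

The *source* of a row $u$ is $(q_0,u)^-$. Paths from it to $\tau_v$ correspond to derivations of $uv$. Give an edge with production $r$ and time $j$ the weight $X_r$, or $x_{r,t-j}$ in the scalar case. Then $f(uv)$ is the total weight of these paths.

Let $\nu(U,W)$ be the largest number of vertex-disjoint paths from sources of $U$ to sinks of $W$. Every such path has a middle vertex, so $\nu(U,W)\le N$.

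**Lemma 1:** $\operatorname{rank}F(U,W)\le d\,\nu(U,W)$.

**Proof:** By Menger's theorem, some set $C$ of $\nu(U,W)$ vertices meets every path from these sources to these sinks. Cut each path at its first vertex in $C$. This writes $F(U,W)$ as the product of a $U\times C$ block matrix and a $C\times W$ block matrix. □

**Lemma 2:** Suppose $|U|=|W|=\nu(U,W)$. For matrix weights, suppose also that $d>\max_{u\in U}|u|+\max_{w\in W}|w|$. Then $\det F(U,W)\ne0$.

**Proof:** First give each edge with production $r$ and time $j$ a scalar indeterminate $y_{r,j}$. Up to renaming, this is the scalar case. Many edges share an indeterminate, so we must rule out cancellation.

*The left half.* Let $\alpha_j(u,q)$ be the total weight of reading $u$ from $q_0$ to $q$ at times $j-|u|,\dots,j-1$. Call $(U,I)$ *linked* if $I\subseteq Q$, $|I|=|U|$, and disjoint paths join the sources of $U$ to the middle vertices of $I$. We show that then $\det\alpha_j(U,I)\neq0$ for every $j$, by induction on the greatest length in $U$. The cases $U=\emptyset$ and $U=\{\lambda\}$ are immediate.

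For $b\in\Sigma$ put $U_b=\{u:ub\in U\}$. Then $\alpha_j(U,I)=DE$, where:

* $D$ is block diagonal with blocks $\alpha_{j-1}(U_b,Q)$.
* $E$ has a row for each pair $(b,p)$. Its entry in column $q\in I$ is $y_{p\to bq,\,j-1}$, or zero if that production is absent.
* If $\lambda\in U$, then $D$ has a further block $(1)$, and $E$ has a further row equal to the unit vector at $q_0$.

By the Cauchy–Binet formula,
$$\det\alpha_j(U,I)=\sum_{(I_b)}\pm\det E[(I_b)]\prod_b\det\alpha_{j-1}(U_b,I_b).$$
Here $I_b\subseteq Q$ and $|I_b|=|U_b|$. The submatrix $E[(I_b)]$ consists of the rows $(b,p)$ with $p\in I_b$, together with the further row if there is one.

Each monomial of $\det E[(I_b)]$ determines the family $(I_b)$. The other factors involve only earlier times. So distinct terms of the sum cannot cancel.

The last edges of the disjoint paths give a family for which every $(U_b,I_b)$ is linked. They also give a perfect matching among the nonzero entries of $E[(I_b)]$. These entries are distinct indeterminates, apart from at most one entry 1. By induction, the term of this family is nonzero.

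*The right half.* Let $\beta_j(p,w)$ be the total weight of deriving $w$ from $p$, starting at time $j$. Suppose disjoint paths join the middle vertices of $I$ to the sinks of $W$, where $|I|=|W|$. Then $\det\beta_j(I,W)\neq0$ by the transposed argument. It splits $W$ by first letters, and the further column for $\lambda\in W$ has entries $y_{p\to\lambda,\,j}$.

*Both halves.* A last application of Cauchy–Binet gives
$$\det F(U,W)=\sum_I\det\alpha_0(U,I)\det\beta_0(I,W).$$
Each monomial in the term of $I$ has exactly one variable of time 0 with left side $p$ for each $p\in I$, and no other variable of time 0. So distinct terms cannot cancel. The middle vertices of the given disjoint paths supply a nonzero term.

*Matrix weights.* It suffices to find one specialization with nonzero determinant. Index the coordinates by $\mathbb Z_d$. For $r=(p\to aq)$, put $y_{r,i}$ in entry $(i,i+1)$ of $X_r$. For $r=(p\to\lambda)$, put $y_{r,i}$ in entry $(i,i)$. Set all other entries to zero.

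Entry $(i,i')$ of $f(uw)$ now vanishes unless $i+|u|\equiv i'-|w|\pmod d$. Group rows and columns by this residue $k$. Then $F(U,W)$ becomes block diagonal with $d$ blocks. Block $k$ is the scalar matrix in which an edge of time $j$ has weight $y_{r,k+j}$.

All relevant times lie between $-\max|u|$ and $\max|w|$, so they are distinct modulo $d$. Each block is therefore nonsingular by the scalar case. □

**Lemma 3:** Let $S^+$ be structurally complete. If $\nu(U\cup\{u\},W)=|U|+1$ for some string $u$, then the same holds for some $u'\in P\cdot\mathrm{Suff}(U)$.

**Proof:** If $u\in\mathrm{Suff}(U)$, take $u'=u$. Otherwise let $z$ be the longest suffix of $u$ in $\mathrm{Suff}(U)$, and let $b$ be the letter before it.

Take $|U|+1$ disjoint paths. The path from the source of $u$ uses an edge $(p,bz)^-\to(q,z)^-$. By structural completeness, some $yb\in P$ is such that $y$ leads from $q_0$ to $p$. Put $u'=ybz$, and replace the part of the path before $(p,bz)^-$ by the corresponding path from $(q_0,u')^-$.

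Each vertex of the new part carries a string ending in $bz$. No such string is in $\mathrm{Suff}(U)$. Up to the middle, the other paths visit only vertices whose strings are in $\mathrm{Suff}(U)$. The paths therefore remain disjoint. □

**Lemma 4:** Start from the empty table, and assume $d\ge N(\ell+1)$ in the matrix case. Table extension adds at most $N$ pairs. Throughout, $|\mathrm{Suff}(U)|\le\ell|U|+1$. If the sample is structurally complete when extension stops, then the table is complete for $V$.

**Proof:** Lemma 1 gives $|U|\le N$. Each new row adds at most $\ell$ suffixes. In particular, the $k$th row has length at most $k\ell$. In the matrix algorithm, the $k$th column has length at most $k-1$.

Suppose (1) fails for $u$ and $v$. Then $u\notin U$ and $v\notin W$. The difference of the two sides of (1) is the Schur complement of $F(U,W)$ in $F(U\cup\{u\},W\cup\{v\})$. So the latter matrix has rank greater than $d|U|$.

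By Lemma 1, $\nu(U\cup\{u\},W\cup\{v\})=|U|+1\le N$. By Lemma 3 we may replace $u$ with some $u'\in P\cdot\mathrm{Suff}(U)$. All rows then have length at most $N\ell$. In the matrix case, all columns have length at most $N-1$. Lemma 2 shows that $(u',v)$ extends the table, a contradiction. □

### A.2 Correctness of the Inference Algorithms

**Theorem 5:** Let $G$ be any regular grammar with $B$-perturbed scalar weights, and let $S^+$ be structurally complete. The algorithm of section 2 runs in polynomial time and poses at most $(n+1)|\Sigma|N|P|(N\ell+1)$ queries. Its output equals $f$ on all strings of length at most $n$, except with probability at most $(n+1)N^2(N\ell+n+1)/B$.

**Proof:** First run the algorithm with indeterminate weights. By Lemma 4, identity (1) holds for $V_t=\Sigma W_{t-1}$. Hence
$$F(ua,W_{t-1})=F(u,W_t)\,C_{t,a}\qquad\text{for all }u.$$
Also $W_0=\{\lambda\}$, because $f\ne0$. Applying the displayed identity once for each letter shows that the output is correct.

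Let $\Delta$ be the product of the determinants of all tables accepted during this run. There are at most $(n+1)N$ of them, each of degree at most $N(N\ell+n+1)$. By the Schwartz–Zippel lemma [21], $\Delta$ vanishes at the perturbed weights with probability at most $(\deg\Delta)/B$.

Suppose it does not vanish. Every rejected determinant was identically zero, so the actual run makes the same choices. After multiplication by $\det F(U,W)$, each instance of (1) is a polynomial identity. It therefore holds at the actual weights, and the output is correct.

The factorization in Lemma 1 holds for all weights, so every run has $|U_t|\le N$. Each stage thus involves at most $|P|(N\ell+1)$ rows and $|\Sigma|N$ columns. All queried strings have polynomial length, and the remaining work is rational linear algebra. □

**Theorem 6:** Let $G$ be any regular grammar with $B$-perturbed $d\times d$ matrix weights. Let the examples presented form a structurally complete set, and suppose $d\ge N(\ell+1)$. The algorithm of section 3 runs in polynomial time and poses at most $|P|(N\ell+1)(N|\Sigma|+1)$ queries. Its final conjecture equals $f$ on $\Sigma^*$, except with probability at most $N^2d^2/B$.

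**Proof:** With indeterminate weights, Lemma 4 makes the final table complete for $\{\lambda\}\cup\Sigma W$. The table is nonempty because $f\neq0$, and its first column is $\lambda$. Identity (1) gives $F(ua,W)=F(u,W)C_a$ for all $u$ and $a$. So the conjecture is correct.

At most $N$ determinants were accepted. Each has order at most $dN$, and its entries have degree at most $N(\ell+1)\le d$. The specialization argument and the count of rows and columns are as in Theorem 5. □

### A.3 Correctness of the Test Set

**Theorem 7:** Let $f$ be given by a leveled grammar with generic weights, and let $S^+$ be structurally complete for it. Let $g:\Sigma^n\to\mathbb C$ be any function, and build $T$ from a tangent space for $g$. If $f=g$ on $T$, then $f=g$.

**Proof:** Let $f_A(y)$ be the total weight of the parse trees of $y$ from $A$. We show that $f_A\in\mathcal K_{I_A}$, by induction on $|I_A|$. Write $I=I_A$.

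The weights $x_r$ are algebraically independent. So there is a field derivation $\delta_A$ with $\delta_Ax_r=x_r$ when $r$ has left side $A$, and $\delta_Ax_r=0$ otherwise. It extends to $\mathbb C$, as every field derivation does in characteristic zero [11].

A parse tree contains $A$ at most once. Thus $\delta_A$ fixes the weight of each tree containing $A$ and annihilates the weight of every other tree.

Choose $s\in S^+$ with a parse tree containing $A$. Let $c$ be the total weight of the partial trees that derive the letters of $s$ outside $I$ and leave $A$ unexpanded. This is a nonzero integer polynomial in the weights, so $c\ne0$. For all $y\in\Sigma^I$,
$$\delta_A\big(f(s[I\leftarrow y])\big)=c\,f_A(y).$$

Define $k_A(y)=c^{-1}\delta_A\big(g(s[I\leftarrow y])\big)$. Then $k_A\in\mathcal K_I$. Since $f=g$ on $T$, we have $k_A=f_A$ on $Z_I$.

Moreover $f_A\in\mathcal P_I$. This is trivial if $|I|=1$. Otherwise it follows from the induction hypothesis and
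$$f_A=\sum_{r=(A\to BC)}x_r\,f_B\otimes f_C.$$
So $f_A-k_A$ lies in $\mathcal P_I$ and vanishes on $Z_I$. Hence $f_A=k_A\in\mathcal K_I$.

For the start symbol we obtain $f\in\mathcal K_{[1,n]}=\mathcal D$. Thus $f-g$ lies in $\mathcal P_{[1,n]}$. It vanishes on $Z_{[1,n]}\subseteq T$, and so it is zero. □

**Corollary 8:** For such a target, an equivalence query about any leveled weighted grammar can be answered with polynomially many value queries and arithmetic operations, with exponentially small probability of error. If all spans belong to one known binary bracketing of $[1,n]$, the target is exactly learnable within the same bounds.

**Proof:** For the first statement it suffices to compute the sets $Z_I$. The definition of $\mathcal P_I$ gives polynomially many spanning functions $\phi_j$. Identify a function $\phi$ with the multilinear form $\sum_y\phi(y)\prod_{i\in I}p_i(y_i)$ in vectors $p_i\in\mathbb C^\Sigma$. The inside-outside recurrences of the conjectured grammar evaluate each $\phi_j$ at any such vectors.

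Start with $Z_I=\emptyset$. Compute a basis of the coefficient vectors $c$ for which $\sum_j c_j\phi_j$ vanishes on $Z_I$. Test each resulting form at a random point. By the Schwartz–Zippel lemma, a nonzero form is missed with exponentially small probability.

If a value is nonzero, replace the $p_i$ one at a time by unit vectors, keeping the value nonzero. Linearity makes this possible. Add the resulting string to $Z_I$ and repeat. Each addition lowers the dimension of the subspace of $\mathcal P_I$ that vanishes on $Z_I$, so there are at most $\dim\mathcal P_I$ additions.

For the second statement, the target is a multiplicity tree automaton supported on one known tree shape. Over any field, such automata on binary trees can be learned from value and equivalence queries. The numbers of queries and arithmetic operations are polynomial in the sizes of the target and the counterexamples [6, 15].

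Run that learner, answering zero for other shapes. Each conjecture, restricted to the known shape, is a leveled grammar. Test it, and either return a counterexample or output the restriction. □

### A.4 Number of Queries for Context-Free Grammars

**Theorem 9:** Consider leveled grammars with at most $R$ productions and generic weights. There is an adaptive strategy that, given $R$ and a structurally complete $S^+$, determines $f$ with a number of value queries polynomial in $R$, $n$, $|\Sigma|$ and $|S^+|$. The strategy is information-theoretic.

**Proof:** The strategy works in phases. At the start of a phase it has algebraically independent answers $t_i=f(w_i)$ for $1\le i\le k$. Initially $k=0$. Let $\mathbb F$ be the algebraic closure of $\mathbb Q(t_1,\dots,t_k)$ in $\mathbb C$. An answer outside $\mathbb F$ joins the list and starts a new phase. All answers are polynomials in at most $R$ weights, so there are at most $R+1$ phases.

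*The version space.* Take any leveled grammar with at most $R$ productions and no useless nonterminals. Consider its complex weight vectors that give each $w_i$ the value $t_i$. They form the zero set of $k$ polynomials over $\mathbb F$ of degree at most $2n$. By Bézout's inequality [8], this set has at most $(2n)^k$ irreducible components. Each is defined over $\mathbb F$.

A *candidate* is a grammar together with one such component. There are $(Rn|\Sigma|+1)^{O(R)}$ candidates. A candidate *predicts* $c$ at $w$ if the value of $w$ is constantly $c$ on its component. In that case $c\in\mathbb F$. After an answer $f(w)=c\in\mathbb F$, delete every candidate that does not predict $c$ at $w$.

*One candidate survives.* Let $x\in\mathbb C^m$ be the true weights. The polynomials giving $t_1,\dots,t_k$ are algebraically independent, so their Jacobian has rank $k$ at the generic point $x$. Hence $x$ lies on exactly one component, of dimension $m-k$.

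The Zariski closure of $x$ over $\mathbb F$ is irreducible, lies in the same zero set, and also has dimension $m-k$. It is therefore that component. So any equation $f(w)=c\in\mathbb F$ holds on the whole component, and this candidate is never deleted.

*A round.* Suppose that at some $w$ no value is predicted by more than half of the remaining candidates. Query $w$. Either the phase ends or at least half of the candidates are deleted.

Otherwise the majority predictions define a function $g:\Sigma^n\to\mathbb F$. Let $\partial_i$ be the unique extension of $\partial/\partial t_i$ to $\mathbb F$. On $\mathbb F$, every field derivation $\delta$ equals $\sum_i\delta(t_i)\partial_i$. Hence $g,\partial_1g,\dots,\partial_kg$ span a tangent space of dimension at most $R+1$.

Query its test set. If all answers agree with $g$, then $f=g$ by Theorem 7. If one disagrees, the phase ends or more than half of the candidates are deleted.

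Each phase therefore has $O(R\log(Rn|\Sigma|+1))$ rounds, and each round poses polynomially many queries. □

### A.5 Necessity of the Perturbation

**Claim 10:** For each $n\ge4$ there are $2^n$ unambiguous regular grammars with the following properties. Each has at most $4n+1$ nonterminals and generates only strings of length $n$. They have a common structurally complete sample of $O(n^3)$ strings. Identifying the target among them requires $2^n-1$ membership queries in the worst case. The same bound holds for value queries when every weight is 1, or when every weight is the identity matrix.

**Proof:** Let $\Sigma=\mathbb Z_3$ and $w\in\{1,2\}^n$. The grammar $G_w$ guesses an initial bit $c$ and keeps a current bit $b$, initially equal to $c$. At position $i$, the letter $w_i$ leaves $b$ unchanged, $w_i+1$ sets it to 0, and $w_i+2$ sets it to 1. After $n$ letters the derivation may end if $b\ne c$. The nonterminals are the start symbol and the useful triples $(i,b,c)$ with $1\le i\le n$.

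On any string of length $n$ other than $w$, the final bit does not depend on $c$. Such a string has exactly one derivation. The string $w$ has none. So $L(G_w)=\Sigma^n\setminus\{w\}$.

Let $S^+$ consist of the strings of length $n$ with at most three nonzero letters. It is contained in every $L(G_w)$.

Consider a useful production that reads $a$ at position $i$ with bits $b,c$. Put $a$ at position $i$. If $i>1$, choose letter $i-1$ to set the current bit to $b$. If $i<n$, choose letter $n$ to set it to $1-c$. Fill the other positions with 0. The derivation of this sample string uses the production. The productions $p\to\lambda$ are covered together with those at position $n$. So $S^+$ is structurally complete for every $G_w$.

With the stated weights, a value query is a membership query. A positive answer excludes at most one $w$, which gives the bound. □
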